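# A Short Proof of the Sensitivity Bound for Optimal Portfolio Execution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who liquidates a portfolio under linear price impact must choose the trades from estimated impact matrices. Moazeni, Coleman and Li bounded the resulting change in the mean-variance optimal strategy when all trades are sales, assuming that the true and perturbed Hessian matrices are positive definite. Their proof combines a stability theorem of Hager with a spectral analysis of the binding constraints. We give a self-contained proof of a few lines. It rests on two observations: the error in the gradient of the objective depends only on the trades, and a sequence of sales has Euclidean norm at most that of the initial holding $\bar S$. The proof also gives more. If all trades are sales and the true Hessian $W$ is positive definite, an error $\Delta\Theta$ in the combined impact matrix moves the optimal strategy by at most $4\|\bar S\|_2\|\Delta\Theta\|_2/\lambda_{\min}(W)$. This bound implies the original one, and the perturbed problem need not be convex. An example shows that no bound of this form holds for unrestricted trades.

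**Keywords:** portfolio liquidation, price impact, quadratic programming, sensitivity analysis

## 1 Introduction

Selling a large portfolio quickly depresses prices, while selling it slowly exposes the seller to market risk. In the model of Almgren and Chriss (2000), the investor balances these effects by minimizing a weighted sum of the mean and the variance of the execution cost. With linear price impact this is a quadratic program. The impact matrices have to be estimated, so one needs to know how far an estimation error can move the solution.

Moazeni, Coleman and Li (2008), referred to below as MCL, answered this question. They showed that the impact matrices enter only through a combined matrix $\Theta$, and they bounded the change in the optimal strategy in terms of the error $\Delta\Theta$. For unrestricted trades this is a perturbation estimate for a linear system (MCL, Theorem 3.1). Their main result (MCL, Theorem 3.3) treats the case in which every trade must be a sale. Both results assume positive definite Hessians before and after the perturbation.

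The proof of their main result applies a rescaled form of a theorem of Hager (1979) on the Lipschitz continuity of primal and dual solutions. That theorem requires a uniform lower bound on the singular values of the matrices of binding constraints. MCL obtain it from a case analysis and explicit eigenvalue formulas for tridiagonal matrices.

A shorter route is available from general theory, although we do not know of a place where it is carried out for this theorem. When the feasible set is fixed, one can add the first-order optimality conditions of the two problems. This device is classical; see Lions and Stampacchia (1967) and, for quadratic programs, Daniel (1973). Bonnans and Shapiro (2000, §4.4) give related estimates for general objectives. Applied in the usual way, it leaves three quantities to be estimated: the change in the linear term, the norm of the change in the block Hessian, and the size of the optimal position. The standard estimates of the last of these cost either a second inverse power of the smallest Hessian eigenvalue or a factor that grows with the number of periods.

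In this paper we keep the classical step of adding the optimality conditions, but need none of those three estimates. We write the gradient in terms of the trades. Its perturbation is then a difference of two terms, each of which is a single trade multiplied by $\Delta\Theta$ or its transpose. Sales are nonnegative and add up to the initial holding, so feasibility alone bounds this perturbation. The result is the inequality

$$
\|n^*-\bar n\|_2\le \frac{4\,\|\bar S\|_2\,\|\Delta\Theta\|_2}{\lambda_{\min}(W)}
$$

between the true and perturbed optimal sequences of sales, whenever the true Hessian $W$ is positive definite. It implies the main theorem of MCL with its stated constants. The proof involves no multipliers, binding constraints or eigenvalue formulas.

The idea that a sign constraint limits estimation error by bounding a norm of the decision variable is known in static portfolio selection. Fan, Zhang and Yu (2008) use it to bound errors in portfolio risk and to explain the findings of Jagannathan and Ma (2003). Our contribution is to apply it to the trades, through the gradient identity of §2. For a different approach to estimation error in execution, based on regularized robust optimization, see Moazeni, Coleman and Li (2013).

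In §2 we state the problem and compute its gradient. The sensitivity bounds are proved in §3. Two examples in §4 test their sharpness, and §5 concludes.

We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm. A sequence of vectors is identified with the column obtained by stacking them, and inequalities between vectors are entrywise. For a symmetric matrix $A$, the extreme eigenvalues are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$, and $A\succ0$ ($A\succeq0$) means that $A$ is positive definite (semidefinite).

## 2 The Execution Cost Problem and Its Gradient

A holding $\bar S\in\mathbb R^m$ is to be liquidated in $N\ge2$ periods of length $\tau>0$. The positions are $x_0=\bar S,\ x_1,\dots,x_{N-1},\ x_N=0$, and the decision variable is $z=(x_1,\dots,x_{N-1})$. The associated *execution strategy* is the sequence of trades

$$
n=(n_1,\dots,n_N),\qquad n_k=x_{k-1}-x_k,\qquad \sum_{k=1}^N n_k=\bar S .
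$$

Let $H$ and $\Gamma$ be the temporary and permanent impact matrices, neither of which need be symmetric. Let $C\succeq0$ be the covariance matrix and $\mu\ge0$ the risk aversion parameter. The mean-variance objective is

$$
\sum_{k=1}^N\Big(x_k^T\Gamma n_k+\tfrac1\tau\, n_k^THn_k+\mu\tau\, x_k^TCx_k\Big).
$$

Put $\Theta=\frac1\tau(H+H^T)-\Gamma$. Up to an additive constant, the objective equals $\frac12z^TWz+b^Tz$, where $b=(-\Theta\bar S,0,\dots,0)$ and $W$ is the symmetric block tridiagonal matrix with blocks

$$
W_{k,k-1}=-\Theta,\qquad W_{k,k}=\Theta+\Theta^T+2\mu\tau C,\qquad W_{k,k+1}=-\Theta^T .
$$

The execution cost problem is

$$
\min_{z\in K}\ \tfrac12z^TWz+b^Tz. \tag{1}
$$

Here $K$ is either the whole space $\mathbb R^{m(N-1)}$ or, for $\bar S\ge0$, the compact convex set

$$
K_+=\{z:\ n_k\ge0\ \text{ for } k=1,\dots,N\}.
$$

These are Problems (12) and (11) of MCL respectively. They describe the second case as the one in which short selling is prohibited.

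Errors $\Delta H$ and $\Delta\Gamma$ change $\Theta$ by $\Delta\Theta=\frac1\tau(\Delta H+\Delta H^T)-\Delta\Gamma$. The *perturbed problem* is (1) with $\Theta+\Delta\Theta$ in place of $\Theta$ and with the same $C$, $\mu$ and $K$. We write its data as $W+\Delta W$ and $b+\Delta b$, and the gradients of the two objectives as

$$
g(z)=Wz+b,\qquad \bar g(z)=(W+\Delta W)z+b+\Delta b .
$$

**Lemma 2.1.** *For every $z$, with associated strategy $n$,*

$$
\|\bar g(z)-g(z)\|_2\le 2\,\|\Delta\Theta\|_2\,\|n\|_2 .
$$

*Proof.* Since $x_0=\bar S$ and $x_N=0$, the $k$th block of $g(z)$, for $k=1,\dots,N-1$, is

$$
-\Theta x_{k-1}+(\Theta+\Theta^T+2\mu\tau C)x_k-\Theta^Tx_{k+1}
=\Theta^Tn_{k+1}-\Theta n_k+2\mu\tau Cx_k .
$$

Hence $\bar g(z)-g(z)=(\Delta\Theta^Tn_{k+1})_{k=1}^{N-1}-(\Delta\Theta\, n_k)_{k=1}^{N-1}$. Each of these two vectors has norm at most $\|\Delta\Theta\|_2\|n\|_2$. □

## 3 Sensitivity of the Optimal Strategy

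Let $z^*$ and $\bar z$ denote solutions of the true and perturbed problems, with strategies $n^*$ and $\bar n$, and put $d=\bar z-z^*$. Then $n^*-\bar n=(d,0)-(0,d)$, where $0\in\mathbb R^m$, and so

$$
\|n^*-\bar n\|_2\le2\|z^*-\bar z\|_2. \tag{2}
$$

For comparison, we first record the unrestricted case. The argument is that of MCL, except that Lemma 2.1 removes a factor $\sqrt m$ from their bound. The main proof does not use this result.

**Theorem 3.1.** *Let $K=\mathbb R^{m(N-1)}$, $W\succ0$ and $W+\Delta W\succ0$. Put $\vartheta=1/\min\{\lambda_{\min}(W),\lambda_{\min}(W+\Delta W)\}$. Then $z^*-\bar z=(W+\Delta W)^{-1}(\Delta b-\Delta W\,W^{-1}b)$ and*

$$
\|n^*-\bar n\|_2\le2\|z^*-\bar z\|_2\le2\vartheta\|\bar S\|_2\big(1+4\vartheta\|\Theta\|_2\big)\|\Delta\Theta\|_2 .
$$

*Proof.* The identity follows from $Wz^*=-b$ and $(W+\Delta W)\bar z=-(b+\Delta b)$. The matrix $\Delta W$ does not depend on $\bar S$. For a zero initial holding we have $\Delta b=0$ and $n=(0,z)-(z,0)$, so Lemma 2.1 gives $\|\Delta W\|_2\le4\|\Delta\Theta\|_2$. Now take norms in the identity, using $\|b\|_2\le\|\Theta\|_2\|\bar S\|_2$ and $\|\Delta b\|_2\le\|\Delta\Theta\|_2\|\bar S\|_2$, and apply (2). □

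We turn to the main case, in which every trade is a sale.

**Theorem 3.2.** *Let $K=K_+$ and $W\succ0$, and let $\Delta\Theta$ be arbitrary. Let $z^*$ be the solution of (1) and $\bar z$ any local minimizer of the perturbed problem. Then*

$$
\|n^*-\bar n\|_2\le2\|z^*-\bar z\|_2\le\frac{4\,\|\bar S\|_2\,\|\Delta\Theta\|_2}{\lambda_{\min}(W)} . \tag{3}
$$

*Proof.* The trades $\bar n_k$ are nonnegative, so

$$
\|\bar n\|_2^2=\sum_k\bar n_k^T\bar n_k\le\sum_{j,k}\bar n_j^T\bar n_k=\|\bar S\|_2^2 .
$$

The segment joining $z^*$ and $\bar z$ is feasible, and along it neither objective has negative slope on leaving its own minimizer. That is, $d^Tg(z^*)\ge0\ge d^T\bar g(\bar z)$. Together with Lemma 2.1, this gives

$$
\lambda_{\min}(W)\|d\|_2^2\le d^TWd=d^T\big(g(\bar z)-g(z^*)\big)\le d^T\big(g(\bar z)-\bar g(\bar z)\big)\le2\|d\|_2\|\Delta\Theta\|_2\|\bar S\|_2 .
$$

If $d\ne0$, divide by $\lambda_{\min}(W)\|d\|_2$ and apply (2). If $d=0$, (3) is immediate. □

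The main theorem of MCL is a weaker form of (3). We state it in full.

**Corollary 3.1** (MCL, Theorem 3.3). *Let $K=K_+$, $W\succ0$ and $W+\Delta W\succ0$. Put*

$$
\underline\lambda=\min_{\eta\in[0,1]}\lambda_{\min}(W+\eta\Delta W),\qquad
\bar\lambda=\max_{\eta\in[0,1]}\lambda_{\max}(W+\eta\Delta W),
$$

*and let $\omega=\max\{1,\|W\|_2\}=\max\{1,\lambda_{\max}(W)\}$ and $s=\sin\frac{\pi}{4N-2}$. Then there is a number $\varsigma>0$ such that*

$$
\|n^*-\bar n\|_2\le2\|z^*-\bar z\|_2\le2\varsigma\|\bar S\|_2\Big(1+4\varsigma\sqrt m\,\big(\omega+\|\Theta\|_2+\|\Delta\Theta\|_2\big)\Big)\|\Delta\Theta\|_2 \tag{4}
$$

*and*

$$
\varsigma\le\frac1{\underline\lambda}\left(1+\frac1{2s^2}\cdot\frac{\bar\lambda+\underline\lambda}{\omega}\left(\frac{\bar\lambda}{\omega}+3s\right)\right). \tag{5}
$$

*Proof.* Take $\varsigma=1/\lambda_{\min}(W)$. Convex combinations of positive definite matrices are positive definite, so $0<\underline\lambda\le\lambda_{\min}(W)$, which gives (5). Since $\varsigma\omega\ge1$, the large parenthesis in (4) is at least $5$, so (4) follows from (3). □

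The factor allowed by (5) grows like $N^2$ for fixed eigenvalues, and (4) contains its square as well as $\sqrt m$. In contrast, (3) is linear in $1/\lambda_{\min}(W)$ and has an absolute constant. If $W+\Delta W\succ0$ as well, the two problems can be interchanged, so the denominator in (3) can be replaced by the larger of the two minimum eigenvalues.

Theorem 3.2 also covers perturbations that make the Hessian indefinite. MCL report such perturbations in their simulations but exclude them from their analysis. Moreover, the proof uses only the convexity of $K$ and the signs of the trades. It therefore holds unchanged for any nonempty closed convex subset of $K_+$ common to both problems, such as one defined by limits on the volume traded in each period.

When $\Gamma$ is symmetric and $\Theta\succeq0$, the bound can be expressed through $C$ and $\Theta$. We use the eigenvalue estimate of MCL (Corollary 2.1) and include its proof.

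**Corollary 3.2.** *Let $K=K_+$, $\Gamma=\Gamma^T$ and $\Theta\succeq0$, and suppose that*

$$
\sigma=\mu\tau\lambda_{\min}(C)+2\sin^2\!\Big(\frac{\pi}{2N}\Big)\lambda_{\min}(\Theta)>0 .
$$

*Then, for every $\Delta\Theta$ and every local minimizer $\bar z$ of the perturbed problem,*

$$
\|n^*-\bar n\|_2\le2\|z^*-\bar z\|_2\le\frac{2}{\sigma}\|\bar S\|_2\|\Delta\Theta\|_2 .
$$

*Proof.* In terms of Kronecker products, $W=D\otimes\Theta+2\mu\tau I\otimes C$, where $D$ is the tridiagonal matrix of order $N-1$ with $2$ on the diagonal and $-1$ next to it. For $j=1,\dots,N-1$, the vector $(\sin\frac{jk\pi}{N})_{k=1}^{N-1}$ is an eigenvector of $D$ with eigenvalue $4\sin^2\frac{j\pi}{2N}$. Hence $\lambda_{\min}(W)\ge2\sigma$, and Theorem 3.2 applies. □

## 4 Two Examples

### 4.1 The Size of the Constant

Let $K=K_+$, $m=1$ and $N=2$, with $\bar S>0$, $\Theta>0$ and $\mu C>0$. Then $W=2\Theta+2\mu\tau C$ and $z^*=\Theta\bar S/W\in[0,\bar S]$. For $\Delta\Theta=-\Theta$ the perturbed solution is $\bar z=0$, so

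$$
2|z^*-\bar z|=\frac{2\,\bar S\,|\Delta\Theta|}{W}.
$$

Thus the constant $4$ in the last inequality of (3) cannot be replaced by a number smaller than $2$.

### 4.2 The Role of the Sign Constraint

Let $m=N=2$, $\mu=0$ and $\varepsilon>0$, and let $\bar S\ge0$ be nonzero. Take

$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad H=\frac{\tau\varepsilon}{4}I,\qquad\Gamma=-J,\qquad\Delta H=\varepsilon H,\qquad\Delta\Gamma=0 .
$$

Then $\Theta=\frac\varepsilon2I+J$, $\Delta\Theta=\frac{\varepsilon^2}{2}I$, $W=\varepsilon I$ and $W+\Delta W=(\varepsilon+\varepsilon^2)I$. With unrestricted trades the solutions are

$$
z^*=\frac{\bar S}2+\frac{J\bar S}{\varepsilon},\qquad
\bar z=\frac{\bar S}2+\frac{J\bar S}{\varepsilon+\varepsilon^2},\qquad\text{so}\qquad
\|z^*-\bar z\|_2=\frac{\|\bar S\|_2}{1+\varepsilon}.
$$

As $\varepsilon\to0$ this tends to $\|\bar S\|_2$, although $\|\Delta\Theta\|_2/\lambda_{\min}(W)=\varepsilon/2$ tends to zero. So (3) fails for unrestricted trades with any absolute constant, and the quadratic term in Theorem 3.1 cannot be dropped. For the same data with sales only, Theorem 3.2 gives $\|z^*-\bar z\|_2\le\varepsilon\|\bar S\|_2$.

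## 5 Concluding Remarks

When all trades are sales and the true Hessian is positive definite, the sensitivity bound follows from the first-order conditions once the gradient is written in terms of the trades. Lemma 2.1, inequality (2) and the proof of Theorem 3.2 make up the whole argument.

MCL observed in simulations that the sign constraint reduces sensitivity, but their bounds do not show this effect. Theorem 3.2 and §4.2 establish a worst-case version of it. With the constraint, the amplification of an estimation error is at most linear in $1/\lambda_{\min}(W)$. Without it, the amplification can be quadratic even for bounded $\Theta$. We have not determined the best constant in the last inequality of (3), which lies between $2$ and $4$.

## References

Almgren, R. and N. Chriss (2000). Optimal execution of portfolio transactions. *The Journal of Risk* 3(2), 5–39.

Bonnans, J. F. and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems*. Springer.

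Daniel, J. W. (1973). Stability of the solution of definite quadratic programs. *Mathematical Programming* 5, 41–53.

Fan, J., J. Zhang, and K. Yu (2008). Asset allocation and risk assessment with gross exposure constraints for vast portfolios. arXiv:0812.2604.

Hager, W. W. (1979). Lipschitz continuity for constrained processes. *SIAM Journal on Control and Optimization* 17(3), 321–338.

Jagannathan, R. and T. Ma (2003). Risk reduction in large portfolios: Why imposing the wrong constraints helps. *The Journal of Finance* 58(4), 1651–1683.

Lions, J.-L. and G. Stampacchia (1967). Variational inequalities. *Communications on Pure and Applied Mathematics* 20(3), 493–519.

Moazeni, S., T. F. Coleman, and Y. Li (2008). Optimal portfolio execution strategies and sensitivity to price impact parameters. Manuscript dated February 12, 2008, whose numbering is used here. A later version appeared in *SIAM Journal on Optimization* 20(3), 1620–1654 (2010).

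Moazeni, S., T. F. Coleman, and Y. Li (2013). Regularized robust optimization: the optimal portfolio execution case. *Computational Optimization and Applications*, doi:10.1007/s10589-012-9526-3.
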